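# Optimizing Beyond the Data on Smoothly Generated Manifolds: A Sharp Extrapolation Law from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far an optimizer can move beyond a feasible dataset when the feasible manifold is unknown and high-dimensional. The data are generated from an $m$-dimensional Gaussian by an unknown $C^k$ diffeomorphism of $\mathbb R^D$, $k\ge2$. Its derivatives, and those of its inverse, are bounded independently of the dimension. An objective value $\Delta$ below the mean then has probability at most $e^{-cm\Delta^2}$. We prove that, for each fixed $\varepsilon>0$, $D\cdot\mathrm{poly}(m)$ samples suffice to fit a single generative model that extrapolates into these regions. For all objectives with $k$ derivatives bounded by one, its Gibbs tilt at inverse temperature $mt$ is within Wasserstein distance $Ct^k+\varepsilon$ of the true tilt. Consequently, if the Riemannian gradient is not small on typical samples, a small constant improvement $\Delta$ is achievable within distance $O(\Delta^k)$ of the manifold. In positive codimension, no method improves this order with subexponentially many samples. We give consequences for high-temperature proximal kernels, short-time Riemannian gradient flow, and deformed spheres and Stiefel manifolds. The results concern sample complexity. The estimator is not computationally efficient, and the degree of the polynomial depends on $k$, the derivative bounds and $\varepsilon$.

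## 1 Introduction

Consider the problem
$$
\min_{x\in\mathcal M}f(x),\qquad \mathcal M\subset\mathbb R^D, \tag{1}
$$
where $f$ is known and the $m$-dimensional manifold $\mathcal M$ is seen only through $n$ independent samples from a distribution $\mu$. Wu et al. [1] approach it with PRISM, an iteration that draws each new point from the kernel
$$
Q^f_{\lambda,\tau}(x,dy)\propto\exp\Big[-\frac1\tau\Big(f(y)+\frac{\|y-x\|^2}{2\lambda}\Big)\Big]\mu(dy). \tag{2}
$$
Their guarantees apply once this kernel has been approximated in the Wasserstein distance $W_2$.

The purpose of such a kernel is to reach regions that are rare under $\mu$, and in high dimension they are extremely rare. On a unit sphere, a Lipschitz objective fluctuates by $O(m^{-1/2})$. A constant improvement requires a temperature of order $1/m$, and the kernel then lives on a set of exponentially small $\mu$-mass. A dataset of polynomial size has no point in that set. It does not even contain two nearby points, so local manifold fitting is unavailable. Accordingly, the sufficient sample size in [1, Appendix C] is exponential in both $D$ and $1/\tau$. This leads to the following question.

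> *With polynomially many feasible samples, how much can the objective be improved, and how far from the manifold must the improved point lie?*

**Contributions.** We determine this trade-off, up to constants, for manifolds generated from a Gaussian by a diffeomorphism with dimension-free $C^k$ bounds (Assumption 2.1).

First, we construct an estimator that is fitted once, without knowledge of the objective. It approximates every tilt $e^{-mtf}\mu$ by a normalized $C^k$ objective to accuracy $Ct^k+\varepsilon$ (Theorem 4.1). For fixed $\varepsilon$, its sample size is linear in $D$ and polynomial in $m$.

Second, we show that the exponent $k$ is optimal for every subexponential sample size, and that the obstruction is present for every such objective (Theorem 4.3). The best achievable order of infeasibility therefore stays the same as $n$ grows from polynomial to nearly exponential.

Third, we apply the estimate to the kernel (2) at temperatures $\tau\gtrsim(1+1/\lambda)/m$, to Riemannian gradient flow when $k\ge4$, and to a family of closed manifolds.

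**Table 1.** Informal comparison under Assumption 2.1, for a small fixed $\Delta$, large $m<D$, and an objective whose Riemannian gradient has order one on typical samples.

| Method | Samples | Improvement | Distance to $\mathcal M$ |
|---|---|---|---|
| Select or reweight observations (Prop. 2.2) | $n$ | $O(\sqrt{\log n/m})$ | $0$ |
| Ambient gradient step | $1$ | $\Delta$ | $O(\Delta)$ |
| Tilt the fitted model (Thm. 4.2) | $D\cdot\mathrm{poly}(m)$ | $\Delta$ | $O(\Delta^k)$ |
| Any method, worst case (Thm. 4.3) | up to $e^{cm\Delta^2}$ | $\Delta$ | $\Omega(\Delta^k)$ |

**Related work.**

*Optimization on learned manifolds.* The closest work is [1]. It allows general compact manifolds and obtains stationarity, given an accurate kernel. Kharitenko et al. [2] assume a denoiser that is uniformly accurate on a tube around the manifold, and Zhang et al. [3] assume an exact denoiser. Yuan et al. [4] give statistical guarantees for reward-directed generation on an unknown linear subspace. We study how accurate such a model can be, on a curved manifold, in regions that contain no data.

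*Manifold estimation.* In fixed dimension, $C^k$ manifolds can be estimated at the nearly optimal rate $(\log n/n)^{k/m}$ [5], and Shen et al. [6] obtain related rates for diffusion models. These bounds become informative only when $n$ is exponential in $m$.

*Tilted and high-dimensional distributions.* Importance sampling needs a sample size roughly exponential in the relative entropy of the target [7], which here has order $mt^2$. Mandal et al. [8] study tilted sampling from untilted data. Moitra et al. [9] study the computational cost of tilting a given model. Moment-based estimators for untilted high-dimensional laws appear in [10, 11]. We know of no earlier guarantee from polynomially many samples for tilts of strength $m$ over a class of finite smoothness.

*Sources of the techniques.* Expanding a tilted expectation in cumulants of the untilted law is standard in lattice field theory [13]. The transport in Lemma B.2 follows Moser [14], and its recursion is that of Lüscher's trivializing maps [15]. Entropy bounds by Hermite truncation are classical; see [12]. The estimator combines minimum-distance estimation [16] with a median of means [17]. We also use Appell polynomials [18] and an argument of Otto and Villani [19]. The main new step is Proposition C.2, which turns agreement of finitely many cumulants into a $W_2$ bound of full order $k$, uniformly in the dimension.

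## 2 Problem Formulation and Motivating Applications

### 2.1 Problem Formulation

*Notation conventions.* We write $\|\cdot\|$ for the Euclidean norm of vectors and the Hilbert–Schmidt norm of tensors. For a $C^r$ map $F$, set
$$
[F]_r=\max_{1\le j\le r}\sup_x\|D^jF(x)\|_{\rm op},\qquad |F|_r=\max_{0\le j\le r}\sup_x\|D^jF(x)\|_{\rm op},
$$
using multilinear operator norms. The product and chain rules for these norms have dimension-free constants. The letters $C,c$ denote positive constants that depend only on the parameters $k,K$ below, and $C_\ell$ may also depend on $\ell$.

We identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^D$ and let $\gamma=N(0,I_m/m)$. For a probability measure $\nu$, its *tilt* by $h$ is the probability measure
$$
\nu^h(dy)\propto e^{-mh(y)}\nu(dy).
$$

**Assumption 2.1.** Fix an integer $k\ge2$ and $K\ge1$. Let $\mathcal T=\mathcal T(k,K)$ be the set of $C^k$ diffeomorphisms $T$ of $\mathbb R^D$ such that $\|T(0)\|$, $[T]_k$ and $[T^{-1}]_k$ are at most $K$. For an unknown $T\in\mathcal T$,
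$$
\mathcal M=T(\mathbb R^m),\qquad \mu=\mu_T:=T_\#\gamma .
$$

The optimizer knows $m,k,K$ and observes $Y^{(1)},\dots,Y^{(n)}$, drawn independently from $\mu$. It does not observe the latent Gaussian vectors.

### 2.2 Motivating Applications

**Control with unknown dynamics.** Suppose an input sequence $U\sim\gamma$ produces a response $G(U)$, where $\|G(0)\|$ and $[G]_k$ are bounded. The input–response pairs satisfy Assumption 2.1 with $T(u,x)=(u,x+G(u))$. They still do so after an unknown well-conditioned smooth change of coordinates.

**Generative priors.** Manifold-learning flows [20] represent data by applying a diffeomorphism to a zero-padded latent vector. Assumption 2.1 is a nonparametric version of this model.

In both examples the uniform derivative bounds are a real restriction. They exclude nonlinearities that act at the scale $m^{-1/2}$ of a single coordinate.

### 2.3 The Best Observation as a Benchmark

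For an objective with $[f]_k\le1$, write $\bar f=\int f\,d\mu$ and $\sigma_f^2=m\operatorname{Var}_\mu f$. Let $g=\operatorname{grad}_{\mathcal M}f$.

**Proposition 2.2.** *Under Assumption 2.1, for every $\Delta>0$,*
$$
\mu\{f\le\bar f-\Delta\}\le e^{-m\Delta^2/(2K^2)},\qquad c\int\|g\|^2d\mu\le\sigma_f\le K .
$$

Thus the best observation improves on $\bar f$ by $O(\sqrt{\log n/m})$ with high probability. The quantity $\sigma_f$, which governs our rate of improvement, has order one unless typical samples are already nearly stationary.

## 3 Fitting a Model by Smooth Feature Moments

### 3.1 From Tilts to Cumulants

For any feature map $\Psi$, the $j$th derivative of $s\mapsto\int\Psi\,d\mu^{sh}$ at zero is $(-m)^j$ times a joint cumulant of $\Psi$ and $j$ copies of $h$. Estimating it requires only polynomial precision in $m$. This suggests choosing a model that matches the low-order moments of smooth features.

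Two difficulties remain. The features cannot all be matched, because some vanish near every observation and are large elsewhere. Also, matching expectations does not by itself bound a Wasserstein distance. We address the first difficulty next and the second in Appendix C.

### 3.2 A Finite Family of Features

For $2\le r\le k$, let $\mathcal F_r$ consist of the maps $\Theta=(\Psi,h,\psi):\mathbb R^D\to\mathbb R^{D+2}$ such that
$$
\Psi^{-1}\in\mathcal T,\qquad [h]_r\le1,\qquad \operatorname{Lip}\psi\le1,\qquad h(0)=\psi(0)=0 .
$$
Write $\Theta^\circ=(\Psi,\nabla h,\psi)$ and $s_0=1/(4K^2)$.

**Lemma 3.1.** *For $\zeta\in(0,1)$ there is a finite set $\mathcal N_r\subset\mathcal F_r$ with $\log|\mathcal N_r|\le D(2m)^{C/\zeta^2}$ and the following property. For all $\Theta=(\Psi,h,\psi)\in\mathcal F_r$, all $T_1,T_2\in\mathcal T$ and all $s\in[0,s_0]$, some $\widetilde\Theta\in\mathcal N_r$ satisfies*
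$$
\|\Theta^\circ-\widetilde\Theta^\circ\|_{L^2(\mu_{T_i}^{sh})}\le\zeta,\qquad i=1,2 .
$$

The family is small because the representative may depend on the two models being compared.

### 3.3 The Estimator

**Algorithm 1: Smooth feature matching**

*Input:* the observations, a radius $\zeta$, a degree $L$ and a failure probability $\eta$.

1. Set $\mathcal N=\bigcup_{r=2}^k\mathcal N_r$ and $\xi=\zeta m^{-L-k}$. For $\Theta\in\mathcal N$, let $\varphi_\Theta=(\Theta^{\otimes q})_{1\le q\le L+k}$.
2. Form $N=\lceil8\log(|\mathcal N|/\eta)\rceil$ disjoint blocks of $\lfloor n/N\rfloor$ observations. Average each $\varphi_\Theta$ over each block.
3. Accept $T'\in\mathcal T$ if, for every $\Theta\in\mathcal N$, more than half of the averages are at distance less than $\xi$ from $\int\varphi_\Theta\,d\mu_{T'}$.
4. Return an accepted $\widehat T$, with $\widehat\mu=\widehat T_\#\gamma$ and $\widehat{\mathcal M}=\widehat T(\mathbb R^m)$.

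For measurability, fix a sequence in $\mathcal T$ whose finite-dimensional moment vectors are dense among those of $\mathcal T$. Step 4 returns its first accepted member, or the identity if there is none.

## 4 Optimization Guarantees

### 4.1 Uniform Accuracy of Tilted Laws

**Theorem 4.1.** *For every $k\ge2$, $K\ge1$ and $\varepsilon\in(0,1)$ there are $\zeta,L,A$, depending only on $k,K,\varepsilon$, with the following property. Suppose Assumption 2.1 holds, $\eta\in(0,1)$, and*
$$
n\ge(2m)^A\big(D+\log(1/\eta)\big).
$$
*Then, with probability at least $1-\eta$, the output of Algorithm 1 satisfies*
$$
W_2(\widehat\mu^{\,h},\mu^h)\le C\,[h]_r^{\,r}+\varepsilon \tag{3}
$$
*simultaneously for all $2\le r\le k$ and all $h\in C^r(\mathbb R^D)$ with $[h]_r<\infty$.*

The constant $C$ does not depend on $\varepsilon$, $m$ or $D$. Because (3) is uniform in $h$, the objective may be chosen after the model has been fitted.

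### 4.2 The Trade-off Between Improvement and Feasibility

Except in Theorem 4.3, expectations in this section are conditional on the data.

**Theorem 4.2.** *Suppose Assumption 2.1 and (3) hold. Let $[f]_k\le1$, $0<t\le s_0$ and $\widehat X\sim\widehat\mu^{\,tf}$. Then*
$$
\big(\mathbb E\operatorname{dist}(\widehat X,\mathcal M)^2\big)^{1/2}\le Ct^k+\varepsilon,
$$
$$
\big(\mathbb E|f(\widehat X)-\bar f+t\sigma_f^2|^2\big)^{1/2}\le Ct^2+\varepsilon+Cm^{-1/2}.
$$

Suppose $\sigma_f\ge\sigma>0$, and fix $\Delta\le c\sigma^4$. Take $t=2\Delta/\sigma^2$ and $\varepsilon=t^k$. For large $m$, Chebyshev's inequality shows that, with probability at least $0.9$, the point $\widehat X$ improves on $\bar f$ by at least $\Delta$ and lies within $C(\Delta/\sigma^2)^k$ of $\mathcal M$. The next theorem gives the converse.

**Theorem 4.3.** *Let $D>m$, $T\in\mathcal T(k,K)$, $[f]_k\le1$ and $0<\Delta\le1$. There are $T_+,T_-\in\mathcal T(k,2K)$ with the following property. If $n\le\frac1{10}e^{m\Delta^2/(32K^2)}$, then any randomized procedure that returns a point $\widehat X$ from $n$ samples satisfies*
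$$
\mathbb P\big\{f(\widehat X)\le\bar f-\Delta\ \text{ and }\ \operatorname{dist}(\widehat X,\mathcal M)<c\Delta^k\big\}\le0.55
$$
*under at least one of the two models. Here $\bar f$ and $\mathcal M$ belong to that model.*

*For $T=\mathrm{id}$ and $f(y)=y_1$, with the same bound on $n$, any estimator of $\mu^{\Delta f}$ has $W_2$ error at least $c\Delta^k$ with probability at least $0.45$ under one of the two models.*

### 4.3 Proximal Kernels and Riemannian Gradient Flow

Let $\widehat Q$ be the kernel (2) with $\widehat\mu$ in place of $\mu$.

**Corollary 4.4.** *Suppose Assumption 2.1 and (3) hold. For all $[f]_k\le1$, $\|x\|\le4K$, $\lambda\in(0,\infty]$ and $\tau>0$ with $\theta:=(1+1/\lambda)/(m\tau)\le c$,*
$$
W_2\big(\widehat Q^f_{\lambda,\tau}(x,\cdot),Q^f_{\lambda,\tau}(x,\cdot)\big)\le C\theta^k+\varepsilon+Ce^{-cm}.
$$

This verifies the accuracy requirement of [1, Assumption 4.1] on bounded anchors, in the stated temperature range. It does not cover their vanishing-temperature schedules.

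For descent by small steps, let $(X_0,\widehat X_0)$ be a $W_2$-optimal coupling of $\mu$ and $\widehat\mu$. Let $X_t$ and $\widehat X_t$ follow the negative Riemannian gradient of $f$ on $\mathcal M$ and $\widehat{\mathcal M}$, respectively.

**Theorem 4.5.** *Suppose Assumption 2.1 and (3) hold with $k\ge4$, and let $[f]_k\le1$. Put $\varepsilon'=\varepsilon+e^{-m}$. For $0\le t\le1$,*
$$
\big(\mathbb E\operatorname{dist}(\widehat X_t,\mathcal M)^2\big)^{1/2}\le C(t^{k-2}+\varepsilon'),\qquad 
\mathbb E\|\widehat X_t-X_t\|^2\le C(t^{k-1}+\varepsilon').
$$

We do not claim that these two exponents are optimal.

### 4.4 Closed Manifolds

Let $\mathrm{St}(d,q)=\{U\in\mathbb R^{d\times q}:U^\top U=I\}$, where $d\ge q$. View it inside $\mathbb R^m$ with $m=dq\le D$. The case $q=1$ is the sphere.

**Corollary 4.6.** *Fix $q$ and let all constants depend on it. Suppose $\mu$ is the image of the uniform law on $\mathrm{St}(d,q)$ under an unknown $T\in\mathcal T$. From $n=\lceil(2m)^A(D+\log(1/\eta))\rceil$ samples, where $A=A(k,K,q,\varepsilon)$, one can construct $\widehat\mu$ such that, with probability at least $1-\eta-Cne^{-cm}$,*
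$$
W_2(\widehat\mu^{\,h},\mu^h)\le C[h]_k^{\,k}+\varepsilon+Ce^{-cm}\qquad\text{whenever }[h]_k\le c .
$$

## 5 Concluding Remarks

Under Assumption 2.1, polynomially many samples support a constant improvement of the objective, although the improved region has exponentially small probability. The unavoidable infeasibility is the $k$th power of the improvement. Theorem 4.3 also limits iterative refinement, since it applies however many steps a method takes.

Three questions remain open. Algorithm 1 searches over an infinite-dimensional class, and we do not know whether an efficient estimator can achieve (3). Our exponent $A$ grows very rapidly as $\varepsilon\to0$, and its optimal size is unknown. Finally, the proof uses Gaussian latent coordinates, and it is unclear whether a concentration inequality could replace them.

## Appendix A. Gaussian Estimates and Stability of Cumulants

Throughout the appendices, a hypothesis "$\le C$" allows any bound depending only on $k,K$. The constants in the conclusion may depend on that bound.

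### A.1 Standard Facts

Let $H$ be a Lipschitz $C^2$ function on $\mathbb R^m$ with $\|D^2H\|_{\rm op}\le1/2$. Then $\gamma^H$ is $(m/2)$-strongly log-concave, and the following hold [19, 21, 22].

- **(G1)** $\operatorname{Var}_{\gamma^H}p\le(2/m)\|\nabla p\|^2_{L^2(\gamma^H)}$.
- **(G2)** $W_2(\gamma^{H'},\gamma^H)\le2\|\nabla H'-\nabla H\|_{L^2(\gamma^{H'})}$ for every Lipschitz $H'$. This combines the Talagrand and log-Sobolev inequalities.
- **(G3)** $\gamma^H$ is the image of $\gamma$ under a $\sqrt2$-Lipschitz map.

If $T\in\mathcal T$, $[h]_2\le1$ and $H=h\circ T|_{\mathbb R^m}$, then $\mu_T^{sh}=T_\#\gamma^{sH}$ and $\|D^2H\|_{\rm op}\le2K^2$. These facts therefore apply to $sH$ for $0\le s\le s_0$.

For $F\in L^2(\gamma;\mathbb R^N)$, define its Hermite coefficients by $\mathsf c_\ell(F)=\int F(z)\otimes\mathrm{He}_\ell(\sqrt m\,z)\,d\gamma$, where $\mathrm{He}_\ell$ is the Hermite tensor of order $\ell$. Then
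$$
\int\langle F,F'\rangle d\gamma=\sum_\ell\frac{\langle \mathsf c_\ell(F),\mathsf c_\ell(F')\rangle}{\ell!},\qquad 
\sum_\ell\frac{\ell\,\|\mathsf c_\ell(F)\|^2}{\ell!}=\frac1m\int\|DF\|^2d\gamma . \tag{4}
$$
Since $DF$ has rank at most $m$, the second identity gives the following bound.

- **(G4)** The part of $F$ of degree greater than $L$ has $L^2(\gamma)$ norm at most $\operatorname{Lip}(F)/\sqrt L$.

Finally, we use Gaussian concentration.

- **(G5)** If $F$ is real, centered and 1-Lipschitz, then $\int e^{aF}d\gamma\le e^{a^2/(2m)}$ and $\gamma\{F\ge a\}\le e^{-ma^2/2}$ for $a\ge0$.

### A.2 A Path Distance That Controls Cumulants

A *test function* is a $C^1$ function on $\mathbb R^D$ whose gradient has polynomial growth. Call a probability measure $\nu$ *$B$-regular* if it has all moments and
$$
\operatorname{Var}_\nu p\le (B^2/m)\|\nabla p\|^2_{L^2(\nu)}
$$
for all test functions $p$. A *path* is a family $(\nu_u)$ of $B$-regular measures on a compact interval such that each map $u\mapsto\int p\,d\nu_u$ is $C^1$ and
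$$
\Big|\frac d{du}\int p\,d\nu_u\Big|\le\beta(u)\|\nabla p\|_{L^2(\nu_u)}. \tag{5}
$$
Here the *speed* $\beta$ is bounded, measurable and independent of $p$. Let $\mathsf d_B(\nu,\nu')$ be the infimum of $\int\beta$ over finite concatenations of paths from $\nu$ to $\nu'$.

For $C^1$ maps $F,F'$ with Lipschitz constant at most $a$, and $B$-regular $\nu,\nu'$, we have three properties.

- **(P1)** $\mathsf d_{aB}(F_\#\nu,F_\#\nu')\le a\,\mathsf d_B(\nu,\nu')$, by the chain rule.
- **(P2)** $\mathsf d_{aB}(F_\#\nu,F'_\#\nu)\le\|F-F'\|_{L^2(\nu)}$, by linear interpolation between the maps.
- **(P3)** $W_2\le\mathsf d_B$.

For (P3), the Riesz representation theorem turns (5) into a continuity equation whose velocity has $L^2(\nu_u)$ norm at most $\beta(u)$. Such a curve has $W_2$ length at most $\int\beta$ [23, Theorem 8.3.1].

Every path below has $B\le C$, by (G1) and the chain rule. We therefore write simply $\mathsf d$.

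Let $\mathrm{cum}_q(\nu)$ be the cumulant tensor of order $q$, and define
$$
\kappa_\ell(\nu)=m^{\ell/2}\,\mathrm{cum}_{\ell+1}(\nu),\qquad \ell\ge0 .
$$

**Lemma A.1.** $\|\kappa_\ell(\nu)-\kappa_\ell(\nu')\|\le(\ell+1)!\,B^\ell\,\mathsf d_B(\nu,\nu')$.

*Proof.* Define the symmetric Appell tensors of a $B$-regular measure $\nu$ by the formal power series
$$
\frac{e^{\langle\vartheta,x\rangle}}{\int e^{\langle\vartheta,y\rangle}d\nu(y)}=\sum_{q\ge0}\frac{\langle\vartheta^{\otimes q},\mathsf A_q(x)\rangle}{q!}.
$$
For a symmetric tensor $S$ of order $q\ge1$, put $p_S=\langle S,\mathsf A_q\rangle$. Integrating and differentiating the series gives
$$
\int p_S\,d\nu=0,\qquad \partial_ip_S=q\,p_{S(e_i,\cdot)}. \tag{6}
$$
We have $\mathsf A_0=1$ and $\sum_i\|S(e_i,\cdot)\|^2=\|S\|^2$. Induction using the Poincaré inequality therefore yields
$$
\|p_S\|_{L^2(\nu)}\le q!\,(B/\sqrt m)^q\|S\|,\qquad\|\nabla p_S\|_{L^2(\nu)}\le q!\,(B/\sqrt m)^{q-1}\|S\|.
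$$
Along a path, differentiating the formal logarithm of the moment series gives
$$
\frac d{du}\Big|_{u_0}\langle S,\mathrm{cum}_q(\nu_u)\rangle=\frac d{du}\Big|_{u_0}\int p_S\,d\nu_u, \tag{7}
$$
where $p_S$ is formed from $\nu_{u_0}$. Apply (5) with $q=\ell+1$, integrate, and take the supremum over $\|S\|=1$. ∎

Comparing $F$ with the zero map in (P2), we obtain
$$
\|\kappa_\ell(F_\#\gamma)\|\le C_\ell\qquad\text{whenever }\|F(0)\|,[F]_1\le C. \tag{8}
$$

**Lemma A.2.** *If $[F]_1\le C$ and $W_2(F_\#\gamma,\gamma)\le a$ with $0<a\le1$, then $\mathsf d(F_\#\gamma,\gamma)\le C\sqrt a$.*

*Proof.* By (P2), replacing $F$ by its projection onto $\mathbb R^m$ costs at most $a$. It does not increase the $W_2$ distance to $\gamma$.

Let $\nu_u$ be the law of $e^{-u}F(Z)+\sqrt{1-e^{-2u}}\,Z'$, where $Z,Z'\sim\gamma$ are independent. In the parameter $\arccos(e^{-u})\in[0,\pi/2]$, this is a path to $\gamma$ with speed at most $\|F\|_{L^2(\gamma)}+1\le3$. The part with $u\le a$ thus has length at most $C\sqrt a$.

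For $u>0$, the Ornstein–Uhlenbeck flow has velocity $-m^{-1}\nabla\log(d\nu_u/d\gamma)$. Its speed is therefore at most $\sqrt{I_u}/m$, where $I_u$ is the relative Fisher information. The relative entropy $E_u$ satisfies $E_u'=-I_u/m$ and $I_u\ge2mE_u$. Hence
$$
\int_a^\infty\frac{\sqrt{I_u}}m\,du\le\sqrt{2E_a/m}.
$$
Convexity of relative entropy, applied to an optimal coupling of $F_\#\gamma$ and $\gamma$, gives $E_a\le ma^2/(2(e^{2a}-1))\le ma/4$. ∎

## Appendix B. Expansions of Tilted Laws

Fix $2\le r\le k$. A time-dependent vector field is *graded* if
$$
v(s)=\sum_{i=0}^{r-2}s^iv_i,\qquad |v_i|_{r-1-i}\le C .
$$
Its flow $\Phi_s$, for $0\le s\le1$, consists of $C^1$ diffeomorphisms with $|\Phi_s-\mathrm{id}|_1\le Cs$ and $[\Phi_s^{-1}]_1\le C$. For a vector field $w$, write $\Phi_s^*w=(D\Phi_s)^{-1}(w\circ\Phi_s)$. In identities between maps, $O(s^q)$ denotes a remainder bounded everywhere by $Cs^q$.

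**Lemma B.1.** *Let $\Phi_s$ be the flow of a graded field.*

1. *If $1\le q\le r$ and $[F]_q\le C$, then $F\circ\Phi_s=F+\sum_{j=1}^{q-1}s^jF_j+O(s^q)$, with $|F_j|_1\le C$.*
2. *If $0\le q\le r-1$ and $|w|_q\le C$, then $\Phi_s^*w=\sum_{j=0}^{q-1}s^jw_j+O(s^q)$, with $|w_j|_1\le C$.*

*Proof.* We use induction on $q$ and the identities
$$
F\circ\Phi_s=F+\sum_i\int_0^su^i\,(DF\,v_i)\circ\Phi_u\,du,
$$
$$
\Phi_s^*w=w+\sum_i\int_0^su^i\,\Phi_u^*(Dw\,v_i-Dv_i\,w)\,du .
$$
The base cases, $q=1$ in part 1 and $q=0$ in part 2, follow from boundedness.

In part 1, $|DF\,v_i|_{q_i}\le C$ for $q_i=\min(q-1,r-1-i)$. In part 2, $|Dw\,v_i-Dv_i\,w|_{q_i}\le C$ for $q_i=\min(q-1,r-2-i)$. Expand each integrand by the induction hypothesis. The integrated remainder has order $i+1+q_i\ge q$ in both cases. Terms of degree at least $q$ have bounded coefficients and can be absorbed into it. ∎

**Lemma B.2.** *Let $T\in\mathcal T$, $[h]_r\le1$ and $H=h\circ T|_{\mathbb R^m}$. There is a graded field $b$ on $\mathbb R^m$ whose flow $\Gamma_s$ satisfies*
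$$
\mathsf d\big(\gamma^{sH},(\Gamma_s)_\#\gamma\big)\le Cs^r,\qquad 0\le s\le s_0 .
$$

*Proof.* Let $P_u$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=m^{-1}\sum_i\partial_i^2-z\cdot\nabla$. Put
$$
\mathcal RF=-\int_0^\infty\Big(P_uF-\int F\,d\gamma\Big)du .
$$
Since $D^jP_uF=e^{-ju}P_uD^jF$, we have $[\mathcal RF]_q\le[F]_q$. If $[F]_2<\infty$, then also $\mathcal L\mathcal RF=F-\int F\,d\gamma$.

Starting from $F_0=H$, define
$$
\phi_j=\mathcal RF_j,\qquad F_{j+1}=\nabla H\cdot\nabla\phi_j,\qquad 0\le j\le r-2 .
$$
By induction, $[F_j]_{r-j}\le C$ for $j\le r-1$. With $\phi(u)=\sum_ju^j\phi_j$, the field $b(u)=\nabla\phi(u)$ is therefore graded. The recursion telescopes to
$$
(\mathcal L-u\nabla H\cdot\nabla)\phi(u)=H-u^{r-1}F_{r-1}+\text{constant}.
$$
Integration by parts then gives, for every test function $p$,
$$
\int b(u)\cdot\nabla p\,d\gamma^{uH}=-m\operatorname{Cov}_{\gamma^{uH}}(p,\,H-u^{r-1}F_{r-1}). \tag{9}
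$$

Consider $\nu_u=(\Gamma_s\circ\Gamma_u^{-1})_\#\gamma^{uH}$ for $0\le u\le s$. Its endpoints are the two measures in the statement. The function $p_u=p\circ\Gamma_s\circ\Gamma_u^{-1}$ satisfies $\partial_up_u=-b(u)\cdot\nabla p_u$. Differentiating the tilt contributes $-m\operatorname{Cov}(p_u,H)$, so (9) gives
$$
\frac d{du}\int p\,d\nu_u=-mu^{r-1}\operatorname{Cov}_{\gamma^{uH}}(p_u,F_{r-1}).
$$
By (G1) and Cauchy–Schwarz, the speed is at most $Cu^{r-1}$. ∎

**Lemma B.3.** *Let $T\in\mathcal T$, $[h]_r\le1$, and let $\Psi:\mathbb R^D\to\mathbb R^D$ satisfy $\|\Psi(0)\|,[\Psi]_r\le C$. Let $\mathrm{cum}^T_{\ell+1,j}$ be the joint cumulant, under $\mu_T$, of $\ell+1$ copies of $\Psi$ and $j$ copies of $h$. For $0\le s\le s_0$,*
$$
\Big\|\kappa_\ell(\Psi_\#\mu_T^{sh})-m^{\ell/2}\sum_{j<r}\frac{(-ms)^j}{j!}\mathrm{cum}^T_{\ell+1,j}\Big\|\le C_\ell s^r .
$$

*Proof.* Put $F=\Psi\circ T|_{\mathbb R^m}$. Lemmas B.1 and B.2, with (P1) and (P2), give $\bar F_s=F+\sum_{j=1}^{r-1}s^jF_j$ such that $|F_j|_1\le C$ and
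$$
\mathsf d\big(\Psi_\#\mu_T^{sh},(\bar F_s)_\#\gamma\big)\le Cs^r .
$$
By multilinearity, $\kappa_\ell((\bar F_s)_\#\gamma)$ is a polynomial in $s$ of degree at most $(\ell+1)(r-1)$. By (8), it is bounded by $C_\ell$ on $[0,1]$. Lagrange interpolation then bounds its coefficients by $C_\ell$.

Lemma A.1 now shows that $\kappa_\ell(\Psi_\#\mu_T^{sh})$ differs from a polynomial of degree less than $r$ by at most $C_\ell s^r$. That polynomial must be its Taylor polynomial at zero. The stated coefficients follow by differentiating the everywhere finite function $\log\int e^{\langle\vartheta,\Psi\rangle-msh}d\mu_T$. ∎

## Appendix C. From Cumulants to Wasserstein Distance

Two flows can differ greatly and still transport $\gamma$ to the same law. We therefore measure a vector field $w$ on $\mathbb R^D$ only by its failure to preserve $\gamma$:
$$
\operatorname{def}(w)=\sup\Big\{\Big|\int w\cdot\nabla p\,d\gamma\Big|:\ p\text{ a test function},\ \|\nabla p\|_{L^2(\gamma)}\le1\Big\}.
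$$
The gradient is ambient, so this quantity also detects motion away from $\mathbb R^m$. Define
$$
J_\ell(w)=\frac{d}{da}\Big|_{a=0}\kappa_\ell\big((\mathrm{id}+aw)_\#\gamma\big).
$$

**Lemma C.1.** *If $|w|_1<\infty$, then $\operatorname{def}(w)\le\sum_{\ell=0}^L\|J_\ell(w)\|+[w]_1/\sqrt L$ for every $L\ge1$.*

*Proof.* On $\mathbb R^m$, the Appell tensors of $\gamma$ are $m^{-\ell/2}\mathrm{He}_\ell(\sqrt m\,z)$. Equations (6) and (7) give, for symmetric $S$,
$$
\langle S,J_\ell(w)\rangle=(\ell+1)\langle S,\mathsf c_\ell(w)\rangle .
$$

Let $\|\nabla p\|_{L^2(\gamma)}\le1$ and put $V=\mathsf c_\ell(\nabla p)\in\mathbb R^D\otimes(\mathbb R^m)^{\otimes\ell}$. Then $\|V\|^2\le\ell!$, and $V$ is symmetric in its last $\ell$ indices. Its block with first index at most $m$ equals $\sqrt m\,\mathsf c_{\ell+1}(p)$ by Gaussian integration by parts, so that block is fully symmetric.

Copy each entry with first index greater than $m$ to the other $\ell$ positions of that index, and set all remaining entries to zero. This extends $V$ to a symmetric tensor $S$ on $\mathbb R^D$ with $\|S\|^2\le(\ell+1)\|V\|^2$. Hence
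$$
\frac{|\langle \mathsf c_\ell(w),V\rangle|}{\ell!}=\frac{|\langle J_\ell(w),S\rangle|}{(\ell+1)!}\le\|J_\ell(w)\|.
$$
Sum over $\ell\le L$ in (4), and bound the remaining terms by (G4). ∎

**Proposition C.2.** *For every $\varepsilon>0$ there are $L$ and $\delta>0$, depending only on $k,K,\varepsilon$, with the following property. Let $\Phi_s,\Phi'_s$ be the flows of graded fields $v,v'$ on $\mathbb R^D$. Suppose that*
$$
\big\|\kappa_\ell((\Phi_s)_\#\gamma)-\kappa_\ell((\Phi'_s)_\#\gamma)\big\|\le C_\ell(s^r+\delta),\qquad \ell\le L,\quad 0\le s\le s_0, \tag{10}
$$
*where the sequence $C_\ell$ is fixed in terms of $k,K$. Then*
$$
W_2\big((\Phi_t)_\#\gamma,(\Phi'_t)_\#\gamma\big)\le Ct^r+\varepsilon,\qquad0\le t\le s_0 ,
$$
*with $C$ independent of $\varepsilon$.*

*Proof.* **The relative flow.** The map $S_s=(\Phi'_s)^{-1}\circ\Phi_s$ solves $\partial_sS_s=w(s)\circ S_s$, where $w(s)=(\Phi'_s)^*(v(s)-v'(s))$. Apply Lemma B.1(2) to $v_i-v_i'$ with $q=r-1-i$. This gives
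$$
w(s)=\sum_{j=0}^{r-2}s^jw_j+O(s^{r-1}),\qquad|w_j|_1\le C .
$$
For $0\le j\le r-1$, let $S^j_s$ be the flow of $\sum_{i<j}s^iw_i$, and set $\alpha_j=\sum_{i<j}\operatorname{def}(w_i)$. In particular, $\alpha_0=0$.

Along the path $u\mapsto(S_s^j\circ(S^j_u)^{-1})_\#\gamma$, the integral of a test function $p$ has derivative
$$
-\sum_{i<j}u^i\int w_i\cdot\nabla\big(p\circ S_s^j\circ(S^j_u)^{-1}\big)d\gamma .
$$
Its speed is thus at most $C\alpha_j$, and
$$
\mathsf d\big((S_s^j)_\#\gamma,\gamma\big)\le C\alpha_j. \tag{11}
$$
Gronwall's inequality gives $S_s=S^j_s+O(s^{j+1})$. Taking $j=r-1$ and using (P3), we find
$$
W_2\big((\Phi_t)_\#\gamma,(\Phi'_t)_\#\gamma\big)\le C(t^r+\alpha_{r-1}). \tag{12}
$$
It remains to make $\alpha_{r-1}$ small.

**Isolating one coefficient.** Fix $j\le r-2$ and $0<s\le s_0$, and put $a=s^{j+1}/(j+1)$. Both $S_s$ and $S_s^j$ equal $\mathrm{id}+O(s)$. Subtracting their differential equations gives $\partial_s(S_s-S_s^j)=s^jw_j+O(s^{j+1})$. Therefore
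$$
S_s=(\mathrm{id}+aw_j)\circ S_s^j+O(s^{j+2}).
$$
For this fixed $s$, write $\Phi'_s=\mathrm{id}+sE$, where $|E|_1\le C$. Then
$$
\Phi'_s\circ(\mathrm{id}+aw_j)=\mathrm{id}+sE+aw_j+O(s^{j+2}).
$$
Combining these two identities with (11), (P1) and (P2) gives
$$
\mathsf d\big((\Phi_s)_\#\gamma,(\mathrm{id}+sE+aw_j)_\#\gamma\big)\le C(s^{j+2}+\alpha_j). \tag{13}
$$

The polynomial $\Pi(x,y)=\kappa_\ell((\mathrm{id}+xE+yw_j)_\#\gamma)$ has degree at most $\ell+1$. By (8), it is bounded by $C_\ell$ on $[0,1]^2$, and hence so are its coefficients. Since $a\le s$,
$$
\|\Pi(s,a)-\Pi(s,0)-aJ_\ell(w_j)\|\le C_\ell s^{j+2}.
$$
Here $\Pi(s,0)=\kappa_\ell((\Phi'_s)_\#\gamma)$, while (13) and Lemma A.1 compare $\Pi(s,a)$ with $\kappa_\ell((\Phi_s)_\#\gamma)$. Using (10) and $r\ge j+2$, we conclude that
$$
a\|J_\ell(w_j)\|\le C_\ell(s^{j+2}+\delta+\alpha_j).
$$
Lemma C.1 now gives, for all $1\le L'\le L$ and $0<s\le s_0$,
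$$
\alpha_{j+1}\le\frac C{\sqrt{L'}}+C_{L'}\big[s+s^{-j-1}(\delta+\alpha_j)\big]. \tag{14}
$$

**Choice of parameters.** Set $e_{r-1}=\varepsilon/C$, with $C$ from (12), and work backwards from $j=r-2$ to $j=0$. Given $e_{j+1}$, first choose $L'=L_j$ large, then $s$ small, and then $e_j>0$ small. These choices can be made so that the right side of (14) is at most $e_{j+1}$ whenever $\delta,\alpha_j\le e_j$.

Take $L=\max_jL_j$ and $\delta=\min_je_j$. Starting from $\alpha_0=0$, induction gives $\alpha_{r-1}\le e_{r-1}$. Since $r$ takes finitely many values, one pair $L,\delta$ works for all of them. ∎

## Appendix D. Proof of the Uniform Accuracy Guarantee

### D.1 Proof of Lemma 3.1

By (G2) and (G3), we can write $\mu_{T_i}^{sh}=(G_i)_\#\gamma$, where $G_i$ has Lipschitz constant and $L^2(\gamma)$ norm at most $C$. Also $\operatorname{Lip}\Theta^\circ\le C$ and $\|\Theta^\circ(0)\|\le C$. To each tuple $(\Theta,T_1,T_2,s)$, attach the map
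$$
(G_1,\,G_2,\,\Theta^\circ\circ G_1,\,\Theta^\circ\circ G_2):\mathbb R^m\to\mathbb R^{6D+2}.
$$
Its Lipschitz constant and $L^2(\gamma)$ norm are at most $C$.

By (G4), this map lies within $c\zeta$ of a polynomial of degree $L_0\le C/\zeta^2$ and norm at most $C$. Such polynomials lie in a space of dimension at most $(6D+2)(m+1)^{L_0}$. A volumetric covering therefore divides the tuples into at most $\exp(D(2m)^{C/\zeta^2})$ classes, within each of which the attached maps differ by at most $4c\zeta$.

Choose one tuple from each class, and let $\mathcal N_r$ collect their features. Marking the representative by a tilde, and taking norms in $L^2(\gamma)$, we have
$$
\|(\Theta^\circ-\widetilde\Theta^\circ)\circ G_i\|\le\|\Theta^\circ\circ G_i-\widetilde\Theta^\circ\circ\widetilde G_i\|+C\|\widetilde G_i-G_i\|\le\zeta,
$$
provided $c$ is small enough. ∎

### D.2 Proof of Theorem 4.1

**Step 1: moments agree.** Each $\Theta\circ T$ has linear growth, so $\int\|\varphi_\Theta\|^2d\mu\le C_L$. If the blocks have size at least $4C_L/\xi^2$, each block average is at distance less than $\xi$ from its mean with probability at least $3/4$.

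By Hoeffding's inequality, the true $T$ is then accepted with probability at least $1-|\mathcal N|e^{-N/8}\ge1-\eta$. By Lemma 3.1, the required sample size is at most $(2m)^A(D+\log(1/\eta))$, where $A$ depends only on $k,K,\zeta,L$.

Work on this event. Acceptance is an open condition on the moment vector, so the algorithm returns an accepted $\widehat T$. Two majorities share a block, and hence
$$
\Big\|\int\varphi_\Theta\,d\mu-\int\varphi_\Theta\,d\widehat\mu\Big\|\le2\xi,\qquad\Theta\in\mathcal N. \tag{15}
$$

**Step 2: the untilted laws agree.** Apply Lemma 3.1 with $s=0$ to any 1-Lipschitz $\psi$ vanishing at zero. Together with (15) and Kantorovich duality, it gives $W_1(\mu,\widehat\mu)\le4\zeta$. Both laws have fourth moments at most $C$, so Hölder's inequality gives $W_2(\mu,\widehat\mu)\le C\zeta^{1/3}$.

Set $\Psi=\widehat T^{-1}$ and $R=\Psi\circ T$. For small $\zeta$, Lemma A.2 yields
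$$
\mathsf d(R_\#\gamma,\gamma)\le C\zeta^{1/6}. \tag{16}
$$

**Step 3: tilted cumulants agree.** Fix $r$, a function $h$ with $[h]_r\le1$ and $h(0)=0$, and $s\in[0,s_0]$. Apply Lemma 3.1 to $(\Psi,h,0)$ and the models $T,\widehat T$. Let $(\widetilde\Psi,\widetilde h,\widetilde\psi)$ be the representative.

On $\mathbb R^m$, put $H=h\circ T$, $\widetilde H=\widetilde h\circ T$ and $H_u=(1-u)H+u\widetilde H$. The field $\nabla(\widetilde H-H)$ is $C$-Lipschitz and has norm at most $K\zeta$ in $L^2(\gamma^{sH})$. By (G2), $W_2(\gamma^{sH},\gamma^{sH_u})\le C\zeta$. The same field therefore has norm at most $C\zeta$ in $L^2(\gamma^{sH_u})$ for every $u\in[0,1]$.

Since
$$
\frac d{du}\int p\,d\gamma^{sH_u}=-ms\operatorname{Cov}_{\gamma^{sH_u}}(p,\widetilde H-H),
$$
(G1) bounds the speed of this path by $C\zeta$. Properties (P1) and (P2) now give
$$
\mathsf d\big(\Psi_\#\mu^{sh},\widetilde\Psi_\#\mu^{s\widetilde h}\big)\le C\zeta .
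$$
The same argument applies to $\widehat\mu$.

Cumulants are fixed linear combinations of permuted tensor products of moments. By (15), for $\ell\le L$ and $j<r$, the joint cumulants $\mathrm{cum}_{\ell+1,j}$ of $(\widetilde\Psi,\widetilde h)$ under $\mu$ and $\widehat\mu$ differ by at most $C_\ell\xi$. Moreover, $m^{\ell/2+j}\xi\le\zeta$. Applying Lemma B.3 to both models, and then Lemma A.1, gives
$$
\|\kappa_\ell(\Psi_\#\mu^{sh})-\kappa_\ell(\Psi_\#\widehat\mu^{\,sh})\|\le C_\ell(s^r+\zeta),\qquad\ell\le L. \tag{17}
$$
The representative no longer appears, so (17) holds for every $s\in[0,s_0]$.

**Step 4: the tilted laws agree.** Let $b$ and $b'$ be the fields of Lemma B.2 for $(T,h)$ and $(\widehat T,h)$. Extend them to $\mathbb R^D$ so that they do not depend on the last $D-m$ coordinates. Denote their flows by $\Gamma_s$ and $\Phi'_s$.

The field $(DR\,b(s))\circ R^{-1}$ is graded, and its flow is $\Phi_s=R\circ\Gamma_s\circ R^{-1}$. Lemma B.2, (16) and (P1) imply
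$$
\mathsf d\big(\Psi_\#\mu^{sh},(\Phi_s)_\#\gamma\big)+\mathsf d\big(\Psi_\#\widehat\mu^{\,sh},(\Phi'_s)_\#\gamma\big)\le C(s^r+\zeta^{1/6}). \tag{18}
$$
By (17), (18) and Lemma A.1, hypothesis (10) holds for any $\delta\ge\zeta^{1/6}$. Its constants do not depend on $L$ or $\zeta$.

Given $\varepsilon_1>0$, take $L,\delta$ from Proposition C.2 for accuracy $\varepsilon_1$. Choose $\zeta$ small enough for Step 2 and with $\zeta^{1/6}\le\min(\delta,\varepsilon_1)$. Applying that proposition and (18), and then pushing forward by $\widehat T$, gives
$$
W_2(\mu^{th},\widehat\mu^{\,th})\le C(t^r+\varepsilon_1),\qquad 0\le t\le s_0 .
$$
For $t>s_0$, (G2) with $H=0$ places each tilt within $Ct$ of its untilted law. Step 2 then gives the same bound with a larger $C$.

Choose $\varepsilon_1=\varepsilon/C$. Every function in the theorem is a constant plus $th$ for one of the normalized functions above, with $t$ equal to its seminorm. This proves (3). ∎

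## Appendix E. Proofs of the Optimization Consequences

### E.1 Proof of Proposition 2.2

Let $H=f\circ T|_{\mathbb R^m}$, which is $K$-Lipschitz. The tail bound is (G5).

For $a_\ell=\|\mathsf c_\ell(H)\|^2/\ell!$, the Hermite identities give
$$
\sum_{\ell\ge1}a_\ell=\frac{\sigma_f^2}m,\qquad\sum_\ell\ell a_\ell=\frac1m\int\|\nabla H\|^2d\gamma,\qquad\sum_\ell\ell(\ell-1)a_\ell=\frac1{m^2}\int\|D^2H\|^2d\gamma\le\frac Cm .
$$
The first two imply $\sigma_f\le K$. Cauchy–Schwarz gives $\int\|\nabla H\|^2d\gamma\le C\sigma_f$. Finally, $\|\nabla H\|\ge\|g\circ T\|/K$. ∎

### E.2 Proof of Theorem 4.2

By (3), we can couple $\widehat X$ with $X\sim\mu^{tf}$ at $L^2$ distance at most $Ct^k+\varepsilon$. Since $X\in\mathcal M$, the first claim follows.

Lemma B.3, with $\ell=0$, $r=2$ and $\Psi=(f-f(0))e_1$, gives $|\mathbb Ef(X)-\bar f+t\sigma_f^2|\le Ct^2$. By (G1), $\operatorname{Var}f(X)\le2K^2/m$. The second claim follows because $f$ is 1-Lipschitz. ∎

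### E.3 Proof of Theorem 4.3

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/4]$ and equals one on $[1/2,\infty)$. Let $\bar f_0=\int f\,d\mu_T$, and for $z\in\mathbb R^m$ put
$$
\omega(z)=c_1\Delta^k\,\chi\Big(\frac{\bar f_0-f(T(z))}\Delta\Big).
$$
Extend $\omega$ to $\mathbb R^D$ so that it depends only on the first $m$ coordinates. Then $|\omega|_k\le Cc_1$, and the maps $\mathrm{id}\pm\omega e_{m+1}$ are inverse to each other. For sufficiently small $c_1\le1/(8K)$, the chain rule gives
$$
T_\pm:=T\circ(\mathrm{id}\pm\omega e_{m+1})\in\mathcal T(k,2K).
$$

Generate both datasets from the same latent vectors. They coincide unless some vector satisfies $f(T(z))<\bar f_0-\Delta/4$. By Proposition 2.2, their laws differ by at most $0.1$ in total variation.

Take $c=c_1/K$, and suppose a point $x$ meets both requirements of the theorem for $T_\pm$. Let $T_\pm(z)$ be a nearest point to $x$ on the corresponding manifold. Since $\|T_\pm-T\|\le\Delta/8$ everywhere, the mean of $f$ under that model is at most $\bar f_0+\Delta/8$. Therefore
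$$
f(T(z))\le f(x)+\Delta/4\le\bar f_0-\Delta/2,
$$
so $\omega(z)=c_1\Delta^k$.

The point $T^{-1}x$ is at distance less than $c_1\Delta^k$ from $z\pm c_1\Delta^ke_{m+1}$. Its $(m+1)$st coordinate consequently has the corresponding sign. The two success sets are disjoint, so the two success probabilities sum to at most $1.1$.

For the last assertion, the first coordinate under $\mu_{T_\pm}^{\Delta f}$ has law $N(-\Delta,1/m)$. Thus $\omega=c_1\Delta^k$ with probability at least $1/2$. The means of the two tilts differ by at least $c_1\Delta^k$, and so their $W_2$ distance is at least this large. Apply the same argument to the disjoint open $W_2$ balls of radius $c_1\Delta^k/2$. ∎

### E.4 A Truncation Lemma and Proof of Corollary 4.4

**Lemma E.1.** *Given $C_0,c_0>0$, there are $C_1,c_1>0$ with the following property. Suppose $\gamma(\mathcal B)\le C_0e^{-c_0m}$, and that Borel maps satisfy $G_1=G_2$ and $H_1=H_2$ outside $\mathcal B$. If, for $i=1,2$,*
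$$
\|G_i(z)\|\le C_0(1+\|z\|),\qquad H_i(z)\ge-c_1(1+\|z\|),\qquad\int H_i\,d\gamma\le c_1,
$$
*then $W_2((G_1)_\#\gamma^{H_1},(G_2)_\#\gamma^{H_2})\le C_1e^{-c_1m}$.*

*Proof.* Take $c_1=\min(1,c_0/24)$. By Jensen's inequality, $d\gamma^{H_i}/d\gamma\le e^{c_1m(2+\|z\|)}$. By (G5), this density has $L^2(\gamma)$ norm at most $e^{4c_1m}$. Cauchy–Schwarz gives, with constants depending on $C_0$,
$$
\gamma^{H_i}(\mathcal B)\le Ce^{(4c_1-c_0/2)m},\qquad\int\|G_i\|^4d\gamma^{H_i}\le Ce^{4c_1m}.
$$
The two tilts are proportional outside $\mathcal B$. Their images can therefore be coupled to agree except with probability $\max_i\gamma^{H_i}(\mathcal B)$. Cauchy–Schwarz bounds the squared cost by $Ce^{(4c_1-c_0/4)m}\le Ce^{-2c_1m}$. ∎

*Proof of Corollary 4.4.* Fix a smooth, nonnegative, eventually constant function $\rho$ on $[0,\infty)$ with $\rho(a)=a$ for $a\le64K^2$. The function
$$
h(y)=\frac1{m\tau}\Big(f(y)-f(0)+\frac{\rho(\|y-x\|^2)}{2\lambda}\Big)
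$$
satisfies $[h]_k\le C\theta$.

If $\|z\|\le3$, then both $T(z)$ and $\widehat T(z)$ lie within $8K$ of $x$, so the truncation has no effect at these points. By (G5), $\gamma\{\|z\|>3\}\le e^{-2m}$. For small $\theta$, Lemma E.1 therefore places $Q$ within $Ce^{-cm}$ of $\mu^h$, and $\widehat Q$ within the same distance of $\widehat\mu^{\,h}$. Apply (3). ∎

### E.5 Proof of Theorem 4.5

**Feasibility.** Write $G=\widehat T|_{\mathbb R^m}$. In latent coordinates, the flow on $\widehat{\mathcal M}$ has velocity
$$
b=-(DG^\top DG)^{-1}\nabla(f\circ G),\qquad|b|_{k-1}\le C .
$$
Multiply $b$ by a fixed radial cutoff, supported in a ball of radius $C$, that leaves trajectories from $\{\|z\|\le3\}$ unchanged up to time one. This changes $\widehat X_t$ by at most $Ce^{-m}$ in $L^2$.

The resulting flow satisfies $|\Gamma_{-t}-\mathrm{id}|_{k-1}\le Ct$ and is the identity outside that ball. Changing variables gives $(\Gamma_t)_\#\gamma=\gamma^H$, where
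$$
H(z)=\tfrac12\big(\|\Gamma_{-t}(z)\|^2-\|z\|^2\big)-\tfrac1m\log\det D\Gamma_{-t}(z).
$$
The derivatives of the last term are normalized traces, which are bounded by operator norms. Hence $[H]_{k-2}\le Ct$.

Let $\mathrm{pr}$ be the projection onto $\mathbb R^m$, and apply (3) with $r=k-2$ and $h=H\circ\mathrm{pr}\circ\widehat T^{-1}$. We have $\widehat\mu^{\,h}=(G\circ\Gamma_t)_\#\gamma$, while $\mu^h$ is supported on $\mathcal M$. This proves the first bound. Exchanging $T$ and $\widehat T$ gives the same bound for $\operatorname{dist}(X_t,\widehat{\mathcal M})$.

**Tracking.** If $x,p\in\mathcal M$ and $\nu$ is normal to $\mathcal M$ at $x$, with $\|\nu\|\le1$, Taylor's formula for $T$ gives $|\langle\nu,p-x\rangle|\le C\|p-x\|^2$. Taking $p$ nearest to a point $y$ yields
$$
|\langle\nu,y-x\rangle|\le\operatorname{dist}(y,\mathcal M)+C\|y-x\|^2 .
$$
The same holds on $\widehat{\mathcal M}$. Each Riemannian gradient differs from $\nabla f$ by a normal vector of norm at most one. Since $\nabla f$ is Lipschitz,
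$$
\frac d{dt}\|X_t-\widehat X_t\|^2\le C\|X_t-\widehat X_t\|^2+2\operatorname{dist}(\widehat X_t,\mathcal M)+2\operatorname{dist}(X_t,\widehat{\mathcal M}).
$$
By (3) with $h=0$, $\mathbb E\|X_0-\widehat X_0\|^2\le\varepsilon^2$. Taking expectations and applying Gronwall's inequality proves the second bound. ∎

### E.6 Proof of Corollary 4.6

View $Z\sim\gamma$ as a $d\times q$ matrix. Its polar factor $U(Z)=Z(Z^\top Z)^{-1/2}$ is uniform on $\mathrm{St}(d,q)$ and independent of $S(Z)=qZ^\top Z$. By concentration of the $q^2$ entries of $S$, the event $\mathcal B=\{\|S-I\|_{\rm op}>1/2\}$ has probability at most $Ce^{-cm}$.

Append an independent simulated copy of $S$ to each observation. The augmented observations have the law of $(T(U(Z)),S(Z))$.

We now place this law in Assumption 2.1, up to the event $\mathcal B$. Let $\chi$ be a smooth compactly supported function equal to one on $[0,2q]$. Let $\Lambda$ be a smooth compactly supported function of a symmetric $q\times q$ matrix $\Sigma$, equal to $-\frac12\log(\Sigma/q)$ when $\|\Sigma-I\|_{\rm op}\le1/2$. Define $\Xi$ by first applying the shear
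$$
(Z,\Sigma)\mapsto\big(Z,\ \Sigma+\chi(\|Z\|^2)\,qZ^\top Z\big),
$$
and then the time-one flow of the field $(\chi(\|Z\|^2)Z\Lambda(\Sigma),\,0)$. Let $\Xi$ fix the other $D-m$ coordinates. Both maps and their inverses have derivatives through order $k$ bounded in terms of $k,q$ alone.

For $Z\notin\mathcal B$, the shear sends $(Z,0)$ to $(Z,S)$. The flow then follows $Z(S/q)^{-u/2}$, $0\le u\le1$, whose squared norm stays at most $2q$. Thus $\Xi(Z,0)=(U(Z),S(Z))$.

It follows that $\widetilde T=(T\times\mathrm{id})\circ\Xi$ satisfies Assumption 2.1 in dimension $D+q(q+1)/2$, with a bound depending only on $k,K,q$. The augmented dataset can be coupled to agree with a sample from $\widetilde T_\#\gamma$, except with probability $Cne^{-cm}$.

Run Algorithm 1 on the augmented data, and let $\widehat\mu$ be the $\mathbb R^D$ marginal of its output. Tilting by a function on $\mathbb R^D$ commutes with taking this marginal. Theorem 4.1 therefore places $\widehat\mu^{\,h}$ within $C[h]_k^{\,k}+\varepsilon$ of the tilted marginal of $\widetilde T_\#\gamma$. For $[h]_k\le c$, after subtracting $h(0)$, Lemma E.1 places that measure within $Ce^{-cm}$ of $\mu^h$. ∎
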